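# Safe in Every Episode: A Universal Conversion and Its Instance-Wise Price

Claude

*Autonomous unpublished manuscript*

## Abstract

A procedure for testing policies can be statistically efficient and still exceed a risk limit while it collects data. We determine what removing such violations costs, for every library of Bernoulli risks and every task that ignores policy names. Replay with Incremental Slack Expansion (RISE) converts an arbitrary adaptive procedure into one that, with high probability, respects the limit in every episode and returns the same answer. Its running time is an explicit function of the library and of two quantities from the original run: the sample count and the excess risk. The same function bounds from below the time of every safe procedure, even one that controls only cumulative risk. The bounds match on each library up to polylogarithmic factors, so per-episode and cumulative safety have the same cost for all such tasks. For safe policy selection with tied scores, and for auditing a whole library, we obtain explicit instance-optimal costs at every error level up to $1/4$.

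## 1 Introduction

Many procedures search a library of policies. Some look for one safe policy, others find the safest policy or classify them all. When each test episode must respect a risk limit, these procedures are redesigned task by task. We ask whether one conversion can make all of them safe, and whether it can be optimal on each library.

The paper introducing JACE [1] studies one such task. It mixes candidate tests with a known-safe baseline and proves matching worst-case bounds on stopping time. Instance-dependent analysis is left open there, and two effects make it difficult. First, a candidate may be much safer than the baseline, so discovering it speeds up all later testing. Second, a mixture can be certified much faster than its members, but an adaptive procedure does not announce which mixture it will need.

RISE handles the first effect by searching continually for better fallbacks. For the second, it gives each policy a coarse tag that is almost a sufficient statistic. Policies with equal tags are interchangeable. They can therefore be tested in groups ahead of demand, and their outcomes replayed to the original procedure.

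The savings can be polynomial. Section 5 gives a library of $K$ policies on which the bound of [1] has order $K^{7/4}$. The optimal audit has order $K$, up to logarithms, and replaces its fallback twice.

**Contributions.**

(1) **A conversion for arbitrary procedures.** RISE makes any procedure safe in every episode while preserving its output law under random labels up to a small error. It needs no knowledge of the task, the risks or the horizon (Theorems 3.1 and 4.1).

(2) **A matching lower bound on every library.** The lower bound does not refer to a task and assumes only cumulative safety. It follows that the two safety requirements are equivalent up to polylogarithmic slowdown (Theorem 4.2 and Corollary 4.3).

(3) **Explicit costs at finite confidence.** For two selection tasks, we characterize the optimal expected time on each library. The remaining factor depends on the error level $\delta$ only through $\log\log(1/\delta)$ (Theorem 5.1).

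## 2 Problem Setup

There are $K$ candidates with unknown risks $p\in[0,1]^K$. The risk limit is $\beta\le 1/2$. A baseline, indexed by $0$, has known risk $p_0=\beta-s$, where $0<s\le\beta$. Fix $0<\delta\le1/4$ and write
$$L=\log(1/\delta),\qquad d_j=p_j-\beta,\qquad d_j^{\pm}=\max\{\pm d_j,0\}.$$
The letters $c$ and $C$ denote positive universal constants that may change between lines.

**Assumption 2.1 (Observation model).** In round $t$, the procedure computes weights $w_t$ from its history and internal randomness. It draws $J_t\sim w_t$ and observes a fresh Bernoulli$(p_{J_t})$ outcome. It answers after $T$ episodes, baseline episodes included.

The conditional risk of round $t$ is $r_t=\sum_j w_{t,j}p_j$.

**Definition 2.2 (Two safety requirements).** A procedure is *per-episode $\delta$-safe* if, for every $p$,
$$\mathbb P(r_t\le\beta\text{ for all }t\le T)\ge1-\delta .$$
It is *cumulatively $\delta$-safe* if this holds with $\sum_{i\le t}r_i\le\beta t$ in place of $r_t\le\beta$.

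The first requirement is the collection constraint of [1]. The second is the weaker constraint of conservative bandits [17], under which unused slack can be saved for later rounds.

**Anonymous tasks.** A task is *anonymous* if correctness is unchanged when the candidates and the answer are relabeled together. Best-arm identification, top-$m$ selection, thresholding, ranking and risk estimation are examples. A *randomly labeled run* presents the candidates in uniformly random order. Lower bounds for such runs apply even to procedures tuned to the multiset of risks.

**Workload.** Let $N_j(t)$ count executions of candidate $j$ up to time $\min\{t,T\}$. The workload consists of
$$N(t)=\sum_{j\ge1}N_j(t),\qquad R(t)=\sum_{j\ge1}d_j^+N_j(t).$$
We write $N$ and $R$ for the final values.

## 3 Replay with Incremental Slack Expansion

RISE runs $P$ processes in rotation, one episode at a time. One process simulates the input procedure $\mathsf A$, and the others search for fallbacks. A finished process plays the baseline in its slot.

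### 3.1 Safe batches and improving fallbacks

Let $\mathcal H=\{2^is:i=0,1,\dots\}\cap(0,\beta]$ and $\ell=|\mathcal H|$. The processes share a fallback policy and a *level* $\sigma\in\mathcal H$. The level asserts that the fallback has risk at most $\beta-\sigma/4$. Initially the fallback is the baseline and $\sigma=s$.

A *batch* asks for $k_j$ fresh outcomes of each candidate $j$. Put $n=\sum_jk_j$ and $\nu_j=k_j/n$. Suppose this is the process's $b$-th batch, and its first $i$ draws from $\nu$ have mean outcome $\hat p$. Set $U_0=1$ and
$$U_i=\min\Big\{1,\ \hat p+\sqrt{2\hat pL_i/i}+2L_i/i\Big\},\qquad L_i=\log(12Pb^2i^2/\delta).$$
In its next slot, the process draws from $\nu$ with probability
$$\frac{\sigma}{\sigma+4(U_i-\beta)^+},\tag{1}$$
and otherwise plays the fallback. The batch ends when every quota is met. It delivers the first $k_j$ outcomes of each $j$ among the draws from $\nu$.

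For each $h\in\mathcal H$, a process $\mathrm{Search}(h)$ screens growing random sets of candidates and verifies a survivor (Appendix A.2). If it returns while $\sigma<h$, its policy becomes the fallback and the level becomes $h$.

### 3.2 Pooled replay

**Tags.** For $k\ge0$, define
$$\lambda_k=10(k+1)^2+\log(K/\delta),\qquad \omega_k=\sqrt{\beta2^k\lambda_k}+\lambda_k,$$
$$M_k=2(2^k-1),\qquad g_k=\max\Big\{1,\Big\lfloor\tfrac1{20}\sqrt{\beta2^k/\lambda_k}\Big\rfloor\Big\}.$$
A *tag* $v=(k,z,\text{status})$ has a depth $k$, a count $z$, and a status that is *open*, *high* or *low*. Every candidate starts at the root $(0,0,\text{open})$.

To advance a candidate from $v$, put $n=2^k$. Put $g=g_k$ if $v$ is open and $g=1$ otherwise.

1. Obtain a *visible string* $X$ of $n$ outcomes, and $n$ further pairs of outcomes.
2. Select one member of each pair to form a string $Y$. Choose uniformly among the selections for which $g$ divides $z'=z+|X|+|Y|$, where $|\cdot|$ counts ones. If there is none, abort with an arbitrary answer.
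3. Move to depth $k+1$ and count $z'$. An open tag becomes high if $z'-\beta M_{k+1}>4\omega_{k+1}$, and low if this difference is below $-4\omega_{k+1}$. Otherwise the status is unchanged.

The record $(v,X,Y)$ is a *card*. The divisibility rule leaves only $O(\lambda_k)$ reachable open tags at depth $k$.

**Stacks.** Each tag $v$ has an ordered stack of cards and an integer $\mathrm{cap}_v$, initially zero. A *sweep* visits tags in increasing depth. At each tag, it advances candidates located there, chosen in uniformly random order, until the stack reaches its cap or no candidate remains. These advances form one batch, and their cards are appended in that order. Batches at low tags are executed directly. All others use (1).

The labels seen by $\mathsf A$ are tokens, which also start at the root. They are attached to real candidates only at the end.

**Algorithm 1: RISE$(\mathsf A)$**

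1. Run $\mathrm{Search}(h)$ for every $h\in\mathcal H$ in rotation with the following simulation, so that $P=\ell+1$.
2. Simulate the baseline episodes of $\mathsf A$ internally. When $\mathsf A$ samples a label, give it the next unused visible outcome held by that token.
3. If the token has none, it *requests* the first unused card in the stack at its tag $v$. If no such card exists, raise $\mathrm{cap}_v$ and sweep. The new cap is $\max\{1,2\,\mathrm{cap}_v\}$ for open $v$ and $\mathrm{cap}_v+1$ otherwise. The token takes the card and moves to the card's end tag.
4. When $\mathsf A$ stops, visit tags in increasing depth. Give the unused cards, in order, to the lowest-numbered tokens there, and move those tokens.
5. Match tokens to candidates uniformly at random within each tag. Translate the answer of $\mathsf A$ through this matching and stop.

**Theorem 3.1 (Safety and faithful output).** *For every procedure $\mathsf A$, RISE$(\mathsf A)$ is per-episode $\delta$-safe. For every $p$, it can be coupled with a randomly labeled run of $\mathsf A$ so that, with probability at least $1-\delta$, either neither stops or both return the same answer.*

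Appendix A.4 contains the proof. On an anonymous task, conversion therefore adds at most $\delta$ to the error probability.

## 4 The Cost of Safe Replay

How long does a given workload take? At a fixed level $\sigma$, its price is
$$\Gamma_\sigma(N,R)=N+\frac{R+\psi(N)}{\sigma},\qquad \psi(N)=\min\big\{N,\ L+\sqrt{\beta LN}\big\}.\tag{2}$$
The fallback must offset both the excess risk $R$ and the uncertainty $\psi(N)$. The latter does not depend on how many policies were tested. The function $\psi$ is increasing and concave, and $\psi(aN)\le a\psi(N)$ for $a\ge1$.

**The price of a better fallback.** For $0<h\le\beta$, let $m_h=|\{j\ge1:d_j\le-h\}|$ and
$$n_j(h)=\frac{\beta+d_j^+}{(h+d_j^+)^2},\qquad S_h=\frac1{m_h}\sum_{j\ge1:\,d_j>-h}n_j(h),\qquad R_h=\frac1{m_h}\sum_{j\ge1}d_j^+n_j(h).$$
Reaching level $h$ from level $\sigma$ has price
$$\Gamma_\sigma[h]=\Gamma_\sigma\big(S_h+\beta L/h^2,\ R_h\big),$$
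with $\Gamma_\sigma[h]=\infty$ if $m_h=0$.

At each level, a procedure can either finish its work or move higher. Its overall price is set by the most expensive level:
$$\boxed{\ \Phi_p(N,R)=\max_{\sigma\in\mathcal H}\ \min\Big\{\Gamma_\sigma(N,R),\ \min_{h\in\mathcal H,\,h>\sigma}\Gamma_\sigma[h]\Big\}.\ }\tag{3}$$
An empty minimum is infinite. The *reachable level*
$$\sigma_p(t)=\min\{\sigma\in\mathcal H:\Gamma_\sigma[h]>t\text{ for all }h\in\mathcal H,\ h>\sigma\}$$
is nondecreasing in $t$ and does not depend on the task. Since $\Gamma_\sigma$ is nonincreasing in $\sigma$,
$$\Phi_p(N,R)\le t\iff\Gamma_{\sigma_p(t)}(N,R)\le t.\tag{4}$$

**Theorem 4.1 (Cost of conversion).** *Let $(N,R)$ be the workload of $\mathsf A$ in the coupling of Theorem 3.1. For every $p$, $t\ge1$ and $\epsilon\in(0,1)$, with $\Lambda=\log(Kt/(s\delta))$,*
$$\mathbb P\big(T_{\mathsf A}<\infty,\ \Phi_p(N,R)\le t,\ T_{\rm RISE}>\Lambda^ct/\epsilon\big)\le\delta+\epsilon .$$

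Appendix A.5 contains the proof. Open tags require only polylogarithmically many batches, however adaptive $\mathsf A$ is. At high tags, the excess risk already dominates the price of individual certification. At low tags, no fallback is needed.

### 4.1 A matching lower bound

Could a procedure designed for one task or one library do better?

**Theorem 4.2 (Lower bound for every safe procedure).** *For every $\epsilon\in(0,1)$ there is a constant $C_\epsilon$ with the following property. For every cumulatively $\delta$-safe procedure, every $p$ and every $t>0$, a randomly labeled run satisfies*
$$\Gamma_\sigma(N(t),R(t))\le C_\epsilon t,\qquad\text{where }\sigma=\sigma_p(C_\epsilon\ell^3t),\tag{5}$$
*with probability at least $1-\delta-\epsilon$. On this event, $\Phi_p(N(t),R(t))\le C_\epsilon\ell^3t$.*

Appendix A.7 contains the proof. Applying Theorem 4.1 at $C_\epsilon\ell^3t$ and rescaling $\epsilon$ gives the following equivalence.

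**Corollary 4.3 (Cumulative and per-episode safety have the same cost).** *If $\mathsf A$ is cumulatively $\delta$-safe and is run with random labels, then for every $p$, $t\ge1$ and $\epsilon\in(0,1)$,*
$$\mathbb P\big(T_{\rm RISE}\le C'_\epsilon\Lambda^ct\big)\ge\mathbb P(T_{\mathsf A}\le t)-2\delta-\epsilon,$$
*where $C'_\epsilon$ depends only on $\epsilon$.*

For an anonymous task, minimizing safe running time thus reduces to minimizing $\Phi_p(N,R)$ with no safety constraint. The reduction holds on every library, up to the stated logarithmic factors and probability losses.

## 5 Consequences for Policy Selection

Fix a margin $0<\eta\le\beta/2$ and put $\theta=\beta-\eta$. We consider two tasks.

- **Tied completion** returns a candidate of risk at most $\beta$, or correctly declares that none has risk at most $\theta$. This is the completion problem of [1] when all candidates share a utility above the baseline's, as in its lower bound and scaling experiments.
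- An **audit** gives each candidate a correct label, either "$p_j\le\beta$" or "$p_j>\theta$". It solves completion for all utility vectors at once.

Set $\gamma_j=\max\{\beta-p_j,\ p_j-\theta\}$ and $e_j=(\beta+\gamma_j)/\gamma_j^2$. Put $N_{\rm a}=L\sum_je_j$ and $R_{\rm a}=L\sum_jd_j^+e_j$, with sums over candidates. Define
$$T^*_{\rm audit}=\Phi_p(N_{\rm a},R_{\rm a}),\qquad T^*_{\rm tie}=\min\Big\{\Gamma_s(N_{\rm a},R_{\rm a}),\ \min_{h=2^is\le\beta,\ i\in\mathbb Z}\Gamma_s[h]\Big\}.$$

**Theorem 5.1 (Instance-optimal selection).** *Let $\Lambda_0=\log(KL/(s\eta))$, and let $T^*$ be the cost defined above for either task. One procedure, which does not know $p$, is per-episode safe and correct with joint probability at least $1-\delta$, and has*
$$\mathbb ET\le\Lambda_0^c\,T^*\quad\text{for every }p.$$
*Every cumulatively $\delta$-safe procedure with error at most $\delta$ on all libraries has $\mathbb ET\ge\Lambda_0^{-c}T^*$ for every $p$ under random labels.*

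Appendix A.8 contains the proof. The examples below omit powers of $\Lambda_0$.

**When prioritization helps.** If every risk equals $\beta+\eta$, tied completion costs $KL(\beta/\eta^2+\beta/(s\eta))$. Changing one risk to $\beta-\eta$ replaces $KL$ by $K+L$. This agrees with the contrast observed in the experiments of [1].

**Candidates on the boundary.** In the Unique benchmark of [1], one risk is $\beta-\Delta$ with $\Delta\ge\eta$, and the others equal $\beta$. The optimal cost is
$$\frac{\beta(K+L)}{\Delta^2}+\frac{\beta\sqrt{L(K+L)}}{s\Delta}.$$
Its waiting term grows as $\sqrt K$. The corresponding term in the JACE-MS bound of [1] grows as $K$.

**Successive fallbacks.** Take $\beta=1/2$, constant $\eta$ and $\delta$, and $s=K^{-3/4}$. Give half the candidates risk $3/4$, give $\sqrt K$ of them risk $1/4$, and give the rest risk $1/2-K^{-1/4}$. An audit with the original baseline has price $K^{7/4}$, which is the order of the bound in [1]. The best route with one replacement has price $K^{5/4}$. With two replacements, reaching level $K^{-1/4}$ costs $K$, reaching a constant level from there costs $K^{3/4}$, and auditing then costs $K$.

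## 6 Related Work

**Safe collection.** The model and the certification of a group's average risk come from [1]. Mixing with a safe action goes back at least to stage-wise constrained bandits [10, 11]. Safe identification has also been studied for particular dose and linear models [14, 16]. Wu et al. [17] and Du et al. [4] give black-box conversions that enforce cumulative safety for low-regret algorithms. RISE enforces per-episode safety and assumes no performance guarantee for its input.

**Improving the baseline.** Zuo and Stradi [18] learn one policy of nearly maximal slack and then use it as the baseline. They obtain optimal worst-case regret dependence on the two slacks. Equation (3) shows when such a replacement is worth its search cost, and when several replacements are needed.

**Search and symmetry.** Our search uses growing random subsets, as in [7]. Li and Cheung [9] nearly characterize unconstrained good-arm search on each instance, and $S_h+\beta L/h^2$ is a Bernoulli analogue of their complexity. Lemma A.6 extends the swap arguments of [15, 9] to random blocks and weighted costs. Stopping an experiment just before an unsafe decision is used in [1, 13]. Replay draws on Markov exchangeability and stack representations [2, 3]. The divisibility rule is a Bernoulli counterpart of Gaussian smoothing on lattices [12].

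## 7 Conclusion

For anonymous tasks, one function of the library turns an unconstrained workload into safe running time. RISE attains this time for arbitrary procedures, and saving slack across episodes improves it by at most polylogarithmic factors.

**Limitations and open questions.** The results assume one constraint and Bernoulli risk feedback. Optimality is not claimed for a fixed vector of distinct utilities, where labels affect the answer. The general theorems compare stopping probabilities and lose powers of $\log(1/\delta)$, whereas Theorem 5.1 compares expectations without that loss. We have not optimized constants or run experiments. Extending the equivalence to several constraints remains open.

## A Proofs of the Main Results

We first analyze batches and searches, then tags and replay. The lower bound and the explicit selection costs follow.

### A.1 Standard inequalities

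For the mean $\hat p$ of $n$ independent Bernoulli$(p)$ outcomes, each of the events
$$\hat p<p-\sqrt{2p\lambda/n},\qquad \hat p>p+\sqrt{2p\lambda/n}+\lambda/n\tag{6}$$
has probability at most $e^{-\lambda}$.

Freedman's inequality [5] concerns a martingale with increments at most $y$. With probability at most $e^{-\lambda}$, it exceeds $\sqrt{2V\lambda}+y\lambda$ while its predictable variance is at most $V$. By [6, Theorem 4], the same tail bound holds for a centered sum of $m$ draws without replacement, with $V$ equal to $m$ times the population variance.

**Lemma A.1 (Insufficient information).** *Let $\epsilon\le1/2$. Let $E$ be the event that a specified decision is made by time $t$, at a moment when the observed counts satisfy $\sum_jN_j\,\mathrm{kl}(p_j,q_j)\le\epsilon^3L$. If $\mathbb P_q(E)\le\delta$, then $\mathbb P_p(E)\le\delta+\epsilon$.*

*Proof.* Stop before revealing any outcome that would exceed the information budget. The stopped chain rule and data processing [8] give $\mathrm{kl}(\mathbb P_p(E),\mathbb P_q(E))\le\epsilon^3L$. On the other hand,
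$$\mathrm{kl}(\delta+\epsilon,\delta)\ge\max\{2\epsilon^2,\ \epsilon L-\log2\}\ge\epsilon^3L .$$
For the last step, use the first term when $L\le2/\epsilon$ and the second otherwise. ∎

### A.2 Batches and searches

Delivered outcomes are fresh Bernoulli samples, so their law does not depend on waiting times. Draws from $\nu$ have independent outcomes of mean $\bar p=\sum_j\nu_jp_j$. By (6), $\mathbb P(U_i<\bar p)\le e^{-L_i}$. These probabilities sum to at most $\delta/4$ over all processes, batches and counts. When the bound and the fallback are valid, (1) gives risk at most $\beta$.

**Lemma A.2 (Batch cost).** *Condition on the history at the start of a process's $b$-th batch. The expected number of its slots spent on that batch while the level is at least $\sigma$ is at most*
$$C\log^2(3KPbn)\ \Gamma_\sigma\Big(n,\big(\textstyle\sum_jk_jd_j\big)^+\Big).$$

*Proof.* Generate the draws from $\nu$ in advance. Given them, the counted slots spent waiting for draw $i+1$ have mean at most $1+4(U_i-\beta)^+/\sigma$.

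Put $\bar d=(\bar p-\beta)^+$. From $\mathbb E|\hat p-\bar p|\le\sqrt{\bar p/i}$ and $\bar p\le\beta+\bar d$,
$$\mathbb E(U_i-\beta)^+\le C\bar d+C\min\big\{1,\sqrt{\beta L_i/i}+L_i/i\big\}.$$
Let $y=\log(3KPbn)$ and $n_1=\lceil8n\log(9Kn)\rceil\le Cny$. For $i\le n_1$ we have $L_i\le CLy$. The first $n_1$ terms therefore sum to at most $Cy^2(n\bar d+\psi(n))$.

For $i\ge2n$, a Chernoff bound shows that some quota is unmet after $i$ draws with probability at most $Ke^{-i/(8n)}$. These probabilities sum to at most one over $i\ge n_1$. The remaining cost is thus at most $1+4/\sigma\le4\Gamma_\sigma(n,0)$. ∎

**Definition of $\mathrm{Search}(h)$.** In attempt $i=1,2,\dots$, put $\lambda=c_0(i+\log(1/h))$.

1. Draw $2^i$ candidates uniformly with replacement, treating the draws as separate items.
2. For $n=1,2,4,\dots$, through the first $n\ge64\lambda\beta/h^2$, request one batch with $n$ outcomes per surviving item. Drop items whose mean exceeds $\beta-h+\sqrt{2\beta\lambda/n}+\lambda/n$.
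3. If an item survives, request $n'=\lceil256\beta\lambda'/h^2\rceil$ outcomes of the first survivor, where $\lambda'=\lambda+\log(P/\delta)$. Return it if its mean is at most $\beta-3h/8$.

Choose the universal constant $c_0$ so that $e^{-\lambda}$ times the number of stages in step 2 is at most $2^{-i}h^2/32$.

**Lemma A.3 (Search cost).** *$\mathrm{Search}(h)$ returns a policy of risk above $\beta-h/4$ with probability at most $\delta/(4P)$. Before returning, it uses at most $\log^c(3KPL/h)\,\Gamma_\sigma[h]$ slots in expectation at levels at least $\sigma$.*

*Proof.* By (6), step 3 accepts a risk above $\beta-h/4$ with probability at most $e^{-\lambda'}$. Summing over attempts proves the first claim. Step 3 rejects a risk at most $\beta-h/2$ with probability at most $e^{-\lambda'}$.

Assume $m_h\ge1$, and note that $1\le n_j(h)\le\beta/h^2$. An item with $d_j\le-h$ is dropped in a given stage with probability at most $e^{-\lambda}$.

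An item with $d_j>-h/2$ has $p_j-(\beta-h)\ge(h+d_j^+)/2$. By (6), it survives the first stage with $n\ge64\lambda n_j(h)$ with probability at most $e^{-\lambda}\le h^2$. Every item therefore uses at most $C\lambda n_j(h)$ outcomes in expectation.

The expected workload of step 2 is consequently at most
$$C\lambda\,\frac{2^im_h}{K}\,\big(S_h+\beta/h^2,\ R_h\big).$$
Step 3 has size $n'\le C\lambda\log(3P)\beta L/h^2$ and expected excess risk at most $n'2^ie^{-\lambda}\le n'h$. This excess is covered by the identity $\beta L/h=h\cdot\beta L/h^2$ and the bound $\psi(\beta L/h^2)\ge\beta L/h$.

An attempt has $O(\lambda)$ batches. By Lemma A.2 and concavity of $\psi$, its expected cost is at most
$$\big(i+\log(3KPL/h)\big)^c\,(1+2^im_h/K)\,\Gamma_\sigma[h].$$
For $i\ge i_0=\lceil\log_2(4K/m_h)\rceil$, an attempt fails with probability at most $e^{-4}+3/32<1/4$. Attempt $i$ is thus reached with probability at most $4^{-(i-i_0)^+}$. Summing proves the claim. ∎

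For each $\sigma<\sigma_p(t)$, some $h>\sigma$ has $\Gamma_\sigma[h]\le t$. That search is still running whenever the level equals $\sigma$. Summing over levels gives, for $t\ge1$ and $P=\ell+1$,
$$\mathbb E[\text{episodes spent below level }\sigma_p(t)]\le\log^c(3KL/s)\,t.\tag{7}$$

### A.3 Tags are almost sufficient

Fix one risk $p$ and put $d=p-\beta$. Let $\mathsf P_p$ be the law of its path of cards. Call a tag $(k,z,\cdot)$ *accurate* if
$$|z-pM_k|\le|d|M_k/2+2\omega_k .$$
For a card $e$ with modulus $g$ and end count $z'$, put $\chi(e)=g\,\mathbf 1\{g\text{ divides }z'\}$.

**Lemma A.4 (Ideal paths).** *For every depth $k_*$, there is a law $\mathsf Q_p$ on paths of length $k_*$ within total variation $\delta/(1000K)$ of $\mathsf P_p$ such that every prefix ending at $v$ has probability*
$$\phi_v(p)\prod_{e\in\text{prefix}}\chi(e).\tag{8}$$
*Here $\phi_v(p)$ depends on the prefix only through $v$. Under $\mathsf P_p$, an abort or an inaccurate tag ever occurs with probability at most $\delta/(1000K)$.*

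*Proof.* Give a path of length $k$ with end count $z$ the weight
$$W_p=p^z(1-p)^{M_k-z}\prod_e\chi(e).$$
This is at most $2^{k^2}$ times the probability of its bits under independent sampling. Since $p\le\beta+|d|$,
$$\sqrt{2pM_k\lambda_k}+\lambda_k\le|d|M_k/2+2\omega_k .$$
By (6), the length-$k$ paths ending at inaccurate tags have total weight at most $2^{k^2+1}e^{-\lambda_k}$.

Compare one real transition with one weighted transition. Given $X$ and the unordered pairs, let $u$ be the probability that an unrestricted uniform selection satisfies the divisibility rule. Such a selection yields independent Bernoulli$(p)$ bits. The real transition multiplies valid selections by $1/u$, and the weighted transition multiplies them by $g$. Their $L^1$ distance, including aborts, is at most $\mathbb E|1-gu|$. This is always at most $g$, and it vanishes if $g=1$.

Suppose that the tag is open and accurate and that $g\ge2$. Then $|d|M_k\le12\omega_k$ and $\beta n\ge1600\lambda_k$, so $p\in[\beta/2,3/4]$. The number $D$ of discordant pairs has mean at least $\beta n/4$. It is at least $\beta n/8$ except with probability $e^{-\lambda_k}$.

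Given the pairs, $|Y|$ is a constant plus a $\mathrm{Bin}(D,1/2)$ variable. For $D\ge\beta n/8$, Fourier inversion modulo $g$ gives
$$|gu-1|\le\sum_{a=1}^{g-1}|\cos(\pi a/g)|^D\le ge^{-D/g^2}\le ge^{-\lambda_k}.$$
The transition error at an accurate tag is therefore at most $2ge^{-\lambda_k}$.

Replace transitions one depth at a time, keeping a weighted prefix and a real suffix. This yields
$$\|\mathsf P_p-W_p\|_1\le4\sum_{k\ge0}2^{k^2+k}e^{-\lambda_k}\le2\cdot10^{-4}\,\delta/K .$$
Normalize the length-$k_*$ weights to obtain $\mathsf Q_p$. Summing over continuations of a prefix gives (8).

Finally, apply the same comparison to paths stopped at their first inaccurate tag. Inaccurate endpoints have total weight at most $\sum_k2^{k^2+1}e^{-\lambda_k}\le10^{-4}\delta/K$. This proves the last claim. ∎

Along a path whose tags are all accurate, the following hold at depth $k$:
$$\text{open: }2^k|d|\le12\omega_k;\qquad\text{low: }d<0;\qquad\text{high: }2^kd\ge\omega_k/5.\tag{9}$$
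The first follows from accuracy and the definition of open tags, and is trivial at $k=0$. At the first low or high tag, accuracy forces the stated sign and $|d|M_k>4\omega_k/3$. The bound persists because $\omega_{k'}/2^{k'}\le3\omega_k/2^k$ for $k'\ge k$.

If two accurate paths with gaps $d$ and $d'$ share a high tag, then
$$d\le3d'+8\omega_k/M_k\le43d'.\tag{10}$$

### A.4 Proof of Theorem 3.1

Let $\mathrm{in}_v$ count the generated cards ending at $v$, with $\mathrm{in}_{\rm root}=K$. After every sweep,
$$|\mathrm{stack}_v|=\min\{\mathrm{cap}_v,\ \mathrm{in}_v\}\quad\text{for all }v.\tag{11}$$
At the $r$-th request at $v$, at least $r$ tokens have arrived there, so $\mathrm{in}_v\ge r$. An exhausted stack is therefore at its cap, and raising the cap supplies the card. Equation (11) also shows that step 4 is feasible. After that step, each tag holds equally many tokens and candidates.

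Define a *reference experiment* as follows. Draw a uniform bijection $\pi$ from labels to candidates. Run $\mathsf A$, generating the cards of label $a$ on demand from candidate $\pi(a)$. Record cards in stacks in the order requested. Visible strings consist of fresh outcomes, so this is a randomly labeled run of $\mathsf A$. An abort ends the tagging but not this run.

When $\mathsf A$ stops, compute the caps from the request counts by the rule in Algorithm 1. In increasing depth, advance the lowest-numbered labels at each tag until (11) holds.

The *ideal* version of either experiment uses independent paths with laws $\mathsf Q_{p_j}$. It halts without an answer if a card is requested at depth $k_*$. The *seed* of $\mathsf A$ includes its internal randomness, selection draws and baseline outcomes.

**Lemma A.5 (Exact replay).** *Fix the seed.*

*(a) On the event that $\mathsf A$ answers, the final stacks and matching have the same law in the two ideal experiments.*

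*(b) After the last request, extend the ideal simulation by advancing every candidate to depth $k_*$ in a fixed order of tags. Given the multiset of cards in each extended stack, its order is uniform.*

*Proof.* In the simulation, the tag at which the next card is drawn is determined by earlier cards. Let $y_j$ be the current tag of candidate $j$, and let $a_v$ count candidates at $v$. We claim that
$$\mathbb P(\text{card sequence},y)=\frac{\prod_va_v!}{K!}\prod_e\chi(e)\prod_j\phi_{y_j}(p_j).\tag{12}$$
This holds initially, because $\phi_{\rm root}=1$.

Consider a next card $e$ from $v$ to $v'$. Each resulting position vector has $a_{v'}+1$ possible predecessors, one for each choice of the candidate $j$ that moved. By (8), each predecessor makes this move with probability
$$\frac{\chi(e)\,\phi_{v'}(p_j)}{a_v\,\phi_v(p_j)}.$$
The factor $(a_{v'}+1)/a_v$ is exactly the change in $\prod_va_v!$. This proves (12).

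Uniform matching cancels the factorials. If $v(a)$ is the final tag of token $a$, the card sequence and the matching $\pi$ have joint probability
$$\frac1{K!}\prod_e\chi(e)\prod_a\phi_{v(a)}(p_{\pi(a)}).\tag{13}$$
By (8), this is also the probability of the corresponding reference transcript.

It remains to compare supports. Call a family of stacks *complete* if $\mathsf A$, fed from it, answers without running out of cards, and (11) holds for the resulting caps. Both experiments produce only complete families.

Conversely, feed a complete family to either experiment. The requests are the same in both. Intermediate caps and inflows never exceed their final values, so the simulation never runs out. At termination, (11) determines all stack lengths by induction on depth, so the whole family is used. Each complete family thus determines one transcript in each experiment, with the same assignment of cards to labels. Together with (13), this proves (a).

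Similarly, every family with $|\mathrm{stack}_v|=\mathrm{in}_v$ below depth $k_*$ determines exactly one extended card sequence. Summing (12) over $y$ gives a probability that is invariant under reordering within stacks. This proves (b). ∎

*Proof of Theorem 3.1.* Batch certificates fail with probability at most $\delta/4$. Some search returns an invalid fallback with probability at most $\delta/4$. By Lemma A.4 and (9), an unsafe candidate reaches a low tag with probability at most $\delta/1000$. Outside these events, every episode is safe.

Each experiment is a function of $K$ independent paths and additional independent randomness. Replacing real paths by ideal paths changes its law by at most $\delta/1000$. Apply Lemma A.5(a), let $k_*\to\infty$, and include the abort probabilities. This gives a coupling in which, except with probability $\delta/200$, either neither experiment stops or both stop with the same seed, stacks and matching. In the latter case their answers agree. ∎

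### A.5 Proof of Theorem 4.1

Use the preceding coupling and put $\sigma=\sigma_p(t)$. Suppose that $\mathsf A$ stops with $\Phi_p(N,R)\le t$. By (4), $\Gamma_\sigma(N,R)\le t$. We may assume $N\ge1$.

A label that requests a depth-$k$ card is sampled at least $2^k$ times. Hence all requests have depth at most $\log_2t$, and their visible strings have total length at most $2N$. Each stack has at most twice as many cards as requests. The batches therefore deliver at most $12N$ outcomes.

At these depths, $\lambda_k\le C\Lambda^2$ and there are at most $\Lambda^c$ open tags. Each of their caps is raised at most $2+\log_2K$ times. Only these raises can trigger open batches, so there are at most $\Lambda^c$ open batches. A batch at a high or low tag contains exactly one card, which has been requested.

**Concentration in an open stack.** Fix an open tag of depth $k\le\log_2t$ and put $n=2^k$. For its $i$-th card, let $\xi_i=|X_i|-\beta n$, and put $\Xi_m=\sum_{i\le m}\xi_i$. Let $D_m$ be $n$ times the sum of the gaps of the candidates that generated the first $m$ cards. The two coupled experiments share $\Xi_m$, but their values of $D_m$ may differ.

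In each real experiment, visible bits are fresh. Thus $\Xi_m-D_m$ is a martingale built from increments bounded by one, with predictable variance at most $\beta nm+D_m$. Freedman's inequality, applied over dyadic variance ranges, gives
$$|\Xi_m-D_m|\le D_m^+/2+\Lambda^c\big(1+\sqrt{\beta nm}\big).\tag{14}$$

Next take $k_*>\log_2t+1$, and let $\bar\xi$ be the mean of the extended ideal stack. By Lemma A.4, (6) and (9), all cards in open stacks satisfy $|\xi_i|\le C\omega_k$, except with total probability $\delta/100$. Since $\xi_i\ge-\beta n$, their mean square is then at most
$$\min\{C\omega_k^2,\ C\omega_k(\bar\xi+2\beta n)\}\le C\lambda_k(\beta n+\bar\xi^+).$$
Use the first bound when $\beta n\ge\lambda_k$ and the second otherwise. Lemma A.5(b) and the inequality for sampling without replacement give
$$|\Xi_m-m\bar\xi|\le m\bar\xi^+/2+\Lambda^c\big(1+\sqrt{\beta nm}\big).\tag{15}$$
The existence of a number $\bar\xi$ satisfying (15) transfers to the real simulation by Lemma A.4.

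There are at most $K$ values of $m$ and $\Lambda^c$ tags. Taking tail parameters $C\Lambda$, all instances of (14) and (15), accuracy in both experiments, and agreement in the coupling hold outside an event of probability $\delta$. We work outside that event.

**Open batches.** Let $r\ge1$ be the number of requests at the tag. Then $nr\le N$, and the stack has at most $2r$ cards. Each last term in (14) and (15) is at most $E:=\Lambda^c\psi(N)$.

In the reference experiment, $D_r\le R$. Equations (14) and (15) give $\Xi_r\le3R/2+E$, and then
$$r\bar\xi^+\le3R+4E .$$
Now use the same equations in the simulation. For every prefix of the stack, they give successively
$$\Xi_m\le C(R+E),\qquad D_m^+\le C(R+E),\qquad|D_m-m\bar\xi|\le C(R+E).$$
A batch occupies an interval $(m,m']$ of the stack. Its net excess risk $3(D_{m'}-D_m)$ is thus at most $C(R+E)$. This includes cards that $\mathsf A$ never uses.

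Call the $\Gamma_\sigma$ term in Lemma A.2 the *charge* of a batch. The open batches have total charge at most $\Lambda^c\Gamma_\sigma(N,R)$.

**Other batches.** Consider a high batch generated by a candidate with gap $d$. By (9), $\psi(3n)\le C\omega_k\le Cnd$. By (10), $d\le43d'$, where $d'$ is the gap behind the same card in the reference experiment. High batches therefore have total charge at most $C(N+R/\sigma)$. Charge each low batch its size, for a total of at most $12N$.

**Elapsed time.** The total charge is at most $\Lambda^{c_1}t$ for a universal $c_1$. For fixed $p$, each charge is determined before its batch begins. Apply Lemma A.2 to the batches for which the running total is at most $\Lambda^{c_1}t$. Their sizes and indices are also at most $\Lambda^{c_1}t$. Their expected number of slots at levels at least $\sigma$ is therefore at most $\Lambda^ct$. Multiply by $P$, add (7), and apply Markov's inequality. ∎

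### A.6 Safer candidates cannot be found early

In the remaining lower-bound arguments, indices denote true candidates and the procedure sees random labels. The *shell* at scale $h$ is $G_h=\{j\ge1:h\le d_j^-<2h\}$. Put $Z_h(i)=\sum_{j\in G_h}N_j(i)$.

**Lemma A.6 (Block swap).** *For any procedure, nonempty shell $G_h$, $a\in(0,1)$ and $b,t>0$,*
$$\mathbb P\big(\exists i\le t:Z_h(i)\ge a\beta/h^2,\ N(i)\le b\big)\le\frac{2(b+2\beta/h^2)}{aS_h}+7\sqrt a,$$
$$\mathbb P\big(\exists i\le t:Z_h(i)\ge a\beta/h^2,\ R(i)\le b\big)\le\frac{2(b+2\beta/h)}{aR_h}+7\sqrt a .$$

*Proof.* Write $G=G_h$ and $n_j=n_j(h)$. For the first bound, take
$$c_j=\mathbf 1\{d_j>-h\},\qquad \bar V=S_h,\qquad v=\beta/h^2 .$$
For the second, take $c_j=d_j^+$, $\bar V=R_h$ and $v=\beta/h$. In both cases $c_jn_j\le v$. Put $V(i)=\sum_jc_jN_j(i)$. We may assume $\bar V>v$, since otherwise the bound exceeds one.

The numbers $|G|c_jn_j/(m_h\bar V)$ lie in $[0,1]$ and sum to the integer $|G|$. They are therefore the inclusion probabilities of a random set $J$ of size $|G|$. Draw $J$ independently of the run. It is disjoint from $G$. Fix a bijection $g\mapsto j(g)$ from $G$ to $J$, and define
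$$I_G(i)=\sum_{g\in G}\frac{N_g(i)}{n_{j(g)}},\qquad I_J(i)=\sum_{j\in J}\frac{N_j(i)}{n_j}.$$

Let $\rho$ be the first round in which either sum reaches $a$. Let $E_G$ be the event that $\rho\le t$, that $I_G$ reaches $a$ first, and that $\sum_{j\notin J}c_jN_j(\rho)\le b$. Define $E_J$ in the same way with $I_J$ first. Since $n_j\le\beta/h^2$, the event in the lemma is contained in $E_G\cup E_J$.

For $j=j(g)$, the squared Hellinger distance between the two outcome laws, defined as one minus their affinity, is at most
$$\frac{3(p_j-p_g)^2}{2p_j}\le\frac{12}{n_j}.$$
If $p_j\ge\beta/2$, this follows from $p_j-p_g\le2(h+d_j^+)$ and $p_j\ge(\beta+d_j^+)/2$. Otherwise $h>\beta/2$, and the left side is at most $3\beta/4\le3/n_j$.

Swap the labels of every $g$ and $j(g)$. Before the outcome of round $\rho$ is revealed, the one-step squared distances sum to at most $24a$ on every path. By backward induction, the stopped transcripts have affinity at least $1-24a$. Their total variation distance is thus at most $7\sqrt a$. The swap preserves the uniform labeling and exchanges $E_G$ with $E_J$. Hence
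$$\mathbb P(E_G)\le\mathbb P(E_J)+7\sqrt a .$$

On $E_J$, we have $I_J(\rho)\le2$ and so $V(\rho)\le b+2v$. Let $\zeta$ be the last time up to $t$ with $V(\zeta)\le b+2v$. It does not depend on $J$. Averaging over $J$ gives
$$\mathbb P(E_J)\le\frac{\mathbb E I_J(\zeta)}a\le\frac{b+2v}{a\bar V}.\qquad∎$$

### A.7 Proof of Theorem 4.2

It suffices to prove failure probability $\delta+3\epsilon$ for $\epsilon\le1/2$. Continue a stopped procedure with baseline episodes, which preserves cumulative safety. The constants $C_1,D,a_0,M_0$ below depend only on $\epsilon$, and $D\ge1$.

Set $\sigma=\sigma_p(C_\epsilon\ell^3t)$ and $B=D\sigma t$. Define $n_*$ by $\psi(n_*)=B$, and put $c_*=\epsilon^3/300$.

**An alternative that cannot be excluded.** We construct risks $q$, a number $\mu$ with $\mu n_*\ge c_*B$, and a set $\mathcal D$ of candidates such that
$$n_*\,\mathrm{kl}(p_j,q_j)\le\epsilon^3L,\qquad q_j-\beta\ge\frac{d_j^++\mu}{8}-4\sigma-2d_j^-\mathbf 1\{j\in\mathcal D\}.\tag{16}$$
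The baseline is unchanged.

If $n_*\le\epsilon^3L/3$, take $q_j=\max\{p_j,3/4\}$, $\mu=1$ and $\mathcal D=\emptyset$. Then $n_*=B$, each divergence is at most $3$, and $q_j-\beta\ge1/4$. Thus (16) holds.

Otherwise, put
$$\kappa=c_*L/n_*<1/100,\qquad\mu=\kappa+\sqrt{\kappa\beta},\qquad\mathcal D=\{j\ge1:d_j^-\ge2\sigma,\ d_j^->\mu/8\}.$$
Then $\mu n_*\ge c_*\psi(n_*)$. If $p_j>3/4$, take $q_j=p_j$, for which (16) is immediate. If $p_j\le3/4$, take $q_j=p_j+\kappa+\sqrt{\kappa p_j}\le7/8$. In this case,
$$\mathrm{kl}(p_j,q_j)\le\frac{(q_j-p_j)^2}{q_j(1-q_j)}\le16\kappa .$$
Also $\sqrt{\kappa p_j}\ge\sqrt{\kappa\beta}-(\kappa+d_j^-)/2$, so $q_j-\beta\ge d_j^++\mu/2-2d_j^-$. This gives (16).

Let $E$ be the event that some round $i\le t$ with $N(i-1)<n_*$ violates the cumulative constraint computed from $q$. Safety under $q$ and Lemma A.1 give $\mathbb P_p(E)\le\delta+\epsilon$.

**The helpful shells are expensive to find.** The set $\mathcal D$ is covered by at most $\ell$ nonempty shells with $h\in\mathcal H$, $h>\sigma$ and $h>\mu/16$. Call these shells relevant. They exist only in the second case above. Put $b=\min\{n_*,t\}$.

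In that case $\psi(n_*)\ge\sqrt{\epsilon^3/3}\,\sqrt{\beta Ln_*}$. Together with $h>\sqrt{\kappa\beta}/16$ and $h>\sigma$, this gives
$$1\le\beta L/h\le C_1B,\qquad 1\le\beta L/h^2\le C_1\min\{n_*,B/\sigma\}\le C_1Db,\tag{17}$$
where $C_1$ does not depend on $D$.

Put $M=M_0\ell^3$. If $S_h\le Mb$ and $R_h\le MB$, then
$$\Gamma_\sigma[h]\le(M+C_1D)(1+2D)\,t .$$
Choosing $C_\epsilon\ge(M_0+C_1D)(1+2D)$ makes this contradict the definition of $\sigma$. Every relevant shell therefore has $S_h>Mb$ or $R_h>MB$.

**A stopped budget.** Put $a=a_0/\ell^2$. Let $\rho$ be the first time $i\ge0$ at which one of the following holds:

1. $N(i)\ge n_*$ or $R(i)\ge B$.
2. $Z_h(i)\ge a\beta/h^2$ for some relevant shell.
3. Round $i+1$ would violate the cumulative constraint for $q$.
4. $i=\lfloor t\rfloor$.

Let $F_1$ and $F_2$ be the events that conditions 1 and 2, respectively, hold at $\rho$. Always $N(\rho)\le b+1$ and $R(\rho)\le B+1$. Lemma A.6, (17) and a union bound give
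$$\mathbb P(F_2)\le\frac{2(1+3C_1D)}{a_0M_0}+7\sqrt{a_0}.$$
Only the last episode can cross a shell threshold. Hence (17) also gives
$$\sum_{j\in\mathcal D}d_j^-N_j(\rho)\le C_1B\,(2a_0+\mathbf 1_{F_2}).$$

By condition 3, $\sum_{i\le\rho}(w_i^\top q-\beta)\le0$. The time $\rho$ is a bounded stopping time, and a baseline episode contributes $-s\ge-4\sigma$. Taking expectations and using (16),
$$\tfrac18\,\mathbb E[R(\rho)+\mu N(\rho)]\le4\sigma t+2C_1B\big(2a_0+\mathbb P(F_2)\big).$$
On $F_1$, we have $R(\rho)+\mu N(\rho)\ge c_*B$. Therefore
$$\mathbb P(F_1)\le\frac8{c_*}\Big(\frac4D+4C_1a_0+2C_1\mathbb P(F_2)\Big).$$

Choose $D$ large, then $a_0$ small, and then $M_0$ large, so that $\mathbb P(F_1)$ and $\mathbb P(F_2)$ are at most $\epsilon$. Outside $E\cup F_1\cup F_2$, we have $N(t)<n_*$ and $R(t)<B$. Hence $\Gamma_\sigma(N(t),R(t))\le(1+2D)t$. This proves (5), and (4) gives the bound on $\Phi_p$. ∎

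### A.8 Proof of Theorem 5.1

**Upper bounds.** The audit process works in stages $k=0,1,\dots$. Stage $k$ requests one batch with $n=2^k$ outcomes of each unlabeled candidate. Put $\lambda=\log(8K(k+1)^2/\delta)$.

- Assign "$p_j\le\beta$" if the mean is below $\beta-\sqrt{2\beta\lambda/n}$.
- Otherwise, assign "$p_j>\theta$" if the mean exceeds $\theta+\sqrt{2\theta\lambda/n}+\lambda/n$.

By (6), some label is wrong with probability at most $\delta/4$. Once $n\ge64\lambda e_j$, candidate $j$ remains unlabeled in a stage with probability at most $1/32$. This condition holds from a stage $k_j$ onward, where $2^{k_j}\le\Lambda_0^cLe_j$.

Since $e_j\le5\beta/\eta^2$, we have $k_0:=\max_jk_j\le C\Lambda_0$. Stage $k$ has expected workload at most
$$\Lambda_0^c\,16^{-(k-k_0)^+}(N_{\rm a},R_{\rm a}).$$
By Lemma A.2 and concavity, the audit uses at most $\Lambda_0^c\Gamma_\sigma(N_{\rm a},R_{\rm a})$ slots in expectation at levels at least $\sigma$.

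For the audit task, run this process with the fallback searches. Equations (4) and (7), at $t=T^*_{\rm audit}$, give the claimed bound.

For tied completion, keep the baseline as fallback. Run the audit and every $\mathrm{Search}(h)$ with $h=2^is\in[\eta^2/(16K),\beta]$, and stop when one finishes. Return the search result, or a candidate audited as safe, or the negative declaration if the audit finds none. Smaller scales cannot attain the minimum in $T^*_{\rm tie}$, because
$$\Gamma_s[h]\ge\frac{\beta L}{hs},\qquad\Gamma_s(N_{\rm a},R_{\rm a})\le\frac{15KL\beta}{\eta^2s}.\tag{18}$$
Here $P\le C\Lambda_0$, so Lemma A.3 gives the bound. In both tasks, certificate, search and audit errors have total probability at most $3\delta/4$.

**A rarely sampled candidate.** Fix $\epsilon=1/100$. Let $M=\Lambda_0^{c_2}$ for a sufficiently large universal $c_2$, and put $t=T^*/(4MC_\epsilon)$. Let $\sigma$ be as in (5), and let $\mathcal B$ be the event in (5). It has probability at least $1-\delta-\epsilon$.

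For tied completion, $\sigma=s$. In both tasks,
$$\Gamma_\sigma(N_{\rm a},R_{\rm a})>3MC_\epsilon t .$$
For the audit, this follows from (4) and monotonicity of $\sigma_p$.

Thus either $\Gamma_\sigma(N_{\rm a},0)$ or $R_{\rm a}/\sigma$ exceeds $MC_\epsilon t$. In the first case, $N(t)\le N_{\rm a}/M$ throughout $\mathcal B$. In the second, $R(t)\le R_{\rm a}/M$ throughout $\mathcal B$. Averaging gives a candidate $j$ with $\mathbb E[N_j(t)\mathbf 1_{\mathcal B}]\le Le_j/M$. Hence
$$\mathbb P\big(\mathcal B,\ N_j(t)>Le_j/(\epsilon M)\big)\le\epsilon.\tag{19}$$

Change its risk to $\min\{p_j,\theta\}$, or to $\max\{p_j,\beta'\}$ with $\beta'>\beta$ sufficiently close to $\beta$. Either change has divergence at most $8\log(1/\eta)/e_j$. For $\gamma_j\le\beta$, this follows from $\mathrm{kl}(x,y)\le(x-y)^2/(y(1-y))$. For $\gamma_j>\beta$, use $\mathrm{kl}(p_j,\theta)\le p_j\log(1/\theta)$.

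By (19) and Lemma A.1, an answer that is wrong under a fixed one of these changes is given on $\mathcal B$ by time $t$ with probability at most $\delta+2\epsilon$. This covers both audit labels for $j$. It also covers the negative declaration in tied completion.

**Returning a candidate.** For tied completion, define $b$ by $\Gamma_s(b,0)=C_\epsilon t$, and put $B=C_\epsilon st$. On $\mathcal B$, we have $N(t)\le b$ and $R(t)\le B$.

Compare $p$ with $q_j=\max\{p_j,\beta'\}$, under which every candidate is unsafe. Use shells at all scales $h=2^is\le\beta$, $i\in\mathbb Z$. As $\beta'\downarrow\beta$, an observation from $G_h$ carries information at most $8h^2/\beta$. The information from candidates outside all shells tends to zero.

Put $M_1=16/\epsilon^3\le M$. On $\mathcal B$, shells with $\beta L/h^2>M_1b$ contribute at most $\epsilon^3L/2$ in total.

By (18), there are $O(\Lambda_0)$ remaining scales. Each has $\beta L/h^2\le M_1b$, and hence $\beta L/h\le\psi(M_1b)\le M_1B$. Since $\Gamma_s[h]>3MC_\epsilon t$, each remaining nonempty shell has $S_h>Mb$ or $R_h>MB$.

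Apply Lemma A.6 with $a=M^{-2/3}$. Except with probability $O(\Lambda_0M^{-1/3})\le\epsilon$, these shells contribute at most $O(a\Lambda_0)\le\epsilon^3/4$ on $\mathcal B$. For $\beta'$ close enough to $\beta$, the total information is then at most $\epsilon^3L$. By Lemma A.1, a candidate is returned on $\mathcal B$ by time $t$ with probability at most $\delta+2\epsilon$.

In both tasks, it follows that
$$\mathbb P(T\le t)\le(\delta+\epsilon)+2(\delta+2\epsilon)\le4/5 .$$
Therefore $\mathbb ET\ge t/5\ge\Lambda_0^{-c}T^*$. ∎
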